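# Sharp Local Convergence Rates for a Sequential Quadratic Programming Algorithm Using Inaccurate Multiplier Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic programming (SQP) algorithm of Murray and Prieto leaves the choice of multiplier estimates open. Their proof of superlinear convergence requires an error of $o(t)$, where $t$ is the distance to the solution. We determine the worst case for less accurate estimates.

Let the estimates be nonnegative and complementary, with error at most $\omega(t)$, where $\omega(t)$ is nondecreasing and $\omega(t)/t$ is nonincreasing. Consider runs that converge to a nondegenerate KKT point with a positive penalty parameter, a safeguarded linesearch, and full steps of order greater than one. Reaching distance $\epsilon$ takes $O(\sum\omega(t)/t)$ iterations, the sum being over $t=\epsilon,\epsilon^{1/2},\epsilon^{1/4},\ldots\le\frac12$. For every $\omega$, a convex problem in one variable attains this bound along a sequence $\epsilon\to0$.

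For such runs, R-superlinear convergence is therefore guaranteed if and only if $\omega(t)=o(t\log(1/t))$. If bounded estimates of either sign are allowed, the worst case is of order $\epsilon^{-2}$. A small change to the penalty test restores unit steps locally whenever the estimates converge to the optimal multipliers.

## 1. Introduction

We consider the nonlinear program

$$\underset{x\in\Re^n}{\text{minimize}}\ \ F(x)\qquad\text{s.t.}\quad c(x)\ge0, \tag{NP}$$

with $F:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$. Murray and Prieto [MP93] proposed an SQP algorithm, ETSQP, with two freedoms intended for large problems. The quadratic subproblem may be abandoned early, and the multiplier estimate $\mu_k$ may be any vector meeting a few conditions. The first freedom disappears near a nondegenerate solution, where early termination returns the minimizer of the subproblem. The second persists, and this paper measures its cost.

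Let the iterates $x_k$ converge to a KKT point $x^*$ with multiplier vector $\lambda^*$. Write

$$t_k=\|x_k-x^*\|,\qquad N(\epsilon)=\#\{k:\ t_k\ge\epsilon\}.$$

The global analysis of [MP93] asks only that $\mu_k$ be bounded and complementary. Superlinear convergence is proved there when $\|\mu_k-\lambda^*\|=o(t_k)$, and no rate is proved in between. Since the estimates do not appear in the subproblem, one might expect at worst linear convergence. This expectation is false.

Call $\omega:(0,1]\to(0,\infty)$ a *modulus* if $\omega$ is nondecreasing and $\Omega(t)\equiv\omega(t)/t$ is nonincreasing. Define

$$S_\omega(\epsilon)=\sum_{j\ge0:\ \epsilon^{2^{-j}}\le1/2}\Omega\big(\epsilon^{2^{-j}}\big).$$

Our main result is that nonnegative estimates with error at most $\omega(t_k)$ give $N(\epsilon)=O(S_\omega(\epsilon))$, and that for no modulus can $O$ be replaced by $o$. It holds under assumptions **B1–B5** of Section 2. These require convergence to a nondegenerate KKT point, a positive penalty parameter, a safeguarded linesearch and Newton-like directions. Under them the worst cases are as follows.

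| Error in the estimates | Sharp order of $N(\epsilon)$ |
|---|---|
| $O(t)$ | $\log\log(1/\epsilon)$ |
| $O(t\log^a(1/t))$, $a>0$ | $\log^a(1/\epsilon)$ |
| $O(t^\theta)$, $0<\theta<1$ | $\epsilon^{-(1-\theta)}$ |
| bounded, with $\mu_k\ge0$ | $\epsilon^{-1}$ |
| bounded, either sign (proved separately) | $\epsilon^{-2}$ |

For R-superlinear convergence, the condition $o(t)$ can thus be relaxed to $o(t\log(1/t))$ and no further. For Q-superlinear convergence it cannot even be relaxed to $O(t)$: least-squares estimates can cause every second unit step to be rejected.

The general lower bound chooses its estimates adaptively, as the conditions of [MP93] permit. The examples with least-squares estimates and with estimates of the wrong sign use fixed formulas. All results concern the algorithms defined below rather than any particular code.

### Multiplier estimates and the unit step

Maratos [Mar78] observed that a merit function may reject a superlinearly convergent step. Smooth augmented Lagrangians are a standard remedy; see Schittkowski [Sch81] and Powell and Yuan [PY86]. The merit function of ETSQP is due to Gill *et al.* [GMSW86], who used the multipliers of the subproblem and gave conditions for unit steps to be accepted. Bonnans [Bon89] obtained unit steps with a nondifferentiable augmented Lagrangian. These results are sufficient conditions. We know of no earlier result giving the worst-case rate as a function of the accuracy of the estimates.

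Slow examples are a familiar way of showing that a complexity bound is sharp; see Cartis, Gould and Toint [CGT10]. In our examples the problems are convex and the directions are ideal, so the whole loss occurs in the linesearch.

Section 2 states the algorithm and the assumptions. Section 3 constructs the examples, and Section 4 proves the matching upper bounds. Section 5 examines two other ways of updating the penalty parameter.

## 2. Description of the algorithm

We write $g_k=\nabla F(x_k)$, $A_k=\nabla c(x_k)$, $c_k=c(x_k)$ and $L(x,\lambda)=F(x)-\lambda^Tc(x)$. The subscript $k$ is often omitted. The merit function is

$$L_A(x,\lambda,s,\rho)=F(x)-\lambda^T(c(x)-s)+\tfrac12\rho\|c(x)-s\|^2 .$$

The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They may depend on the run, but not on the iteration or on $\epsilon$.

### The algorithm

Fix $0<\sigma<\frac12$, $\sigma<\eta<1$ and $\beta_\rho>0$. Starting from $x_0$, $\lambda_0$ and $\rho_{-1}$, iteration $k$ of ETSQP is as follows.

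- Obtain $p_k$ from the subproblem
$$\underset{p}{\text{minimize}}\ \ g_k^Tp+\tfrac12p^TH_kp\qquad\text{s.t.}\quad c_k+A_kp\ge0. \tag{QP}$$
When $p_k$ is the minimizer, $\pi_k$ denotes its multiplier vector.

- Choose an estimate $\mu_k$ and set $\xi_k=\mu_k-\lambda_k$.

- Set $s_j=\max(0,c_j-\lambda_j/\rho_{k-1})$, or $s_j=\max(0,c_j)$ if $\rho_{k-1}=0$. Put $r=c-s$ and $q=Ap+r$. For $\rho_{k-1}>0$ this gives
$$\rho_{k-1}r_j=\min(\rho_{k-1}c_j,\lambda_j). \tag{2.1}$$

- Let $\phi(\alpha)=L_A(x+\alpha p,\lambda+\alpha\xi,s+\alpha q,\rho)$ and
$$G\equiv-\phi'(0)=-g^Tp-(2\lambda-\mu)^Tr+\rho\|r\|^2. \tag{2.2}$$
Keep $\rho_k=\rho_{k-1}$ if this value satisfies
$$G\ge\tfrac12p^THp. \tag{2.3}$$
Otherwise let $\hat\rho_k$ be the value giving equality in (2.3), and set
$$\rho_k=\max(2\rho_{k-1},\hat\rho_k,\beta_\rho). \tag{2.4}$$
From now on $\phi$ and $G$ are evaluated with $\rho=\rho_k$.

- Take $\alpha_k=1$ if $\phi(1)\le\phi(0)-\sigma G$. Otherwise the unit step is *rejected*, and $\alpha_k\in(0,1)$ is any value with
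$$\phi(\alpha_k)\le\phi(0)-\sigma\alpha_kG,\qquad\phi'(\alpha_k)\ge-\eta G.$$

- Set $x_{k+1}=x_k+\alpha_kp_k$ and $\lambda_{k+1}=\lambda_k+\alpha_k\xi_k$.

ETSQP also shortens steps that violate a constraint by more than a fixed positive amount, chosen no smaller than the initial violation. This never happens in our examples or near $x^*$. Our results also cover the stronger test $|\phi'(\alpha_k)|\le\eta G$.

Taylor's theorem gives three facts about the linesearch, with extrema taken over $[0,1]$:

$$\max\phi''\le2(1-\sigma)G\quad\Rightarrow\quad\alpha_k=1, \tag{2.5a}$$

$$\min\phi''>0\quad\Rightarrow\quad\alpha_k\le2(1-\sigma)G/\min\phi'', \tag{2.5b}$$

$$\alpha_k<1\quad\Rightarrow\quad\alpha_k\max\phi''\ge(1-\eta)G. \tag{2.5c}$$

### The multiplier estimates

The first two conditions below come from [MP93]. We read the second componentwise, as is done in Lemma 4.4 of that paper.

**MC1.** The sequence $\{\mu_k\}$ is bounded. (Then so is $\{\lambda_k\}$.)

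**MC2.** $(\mu_k)_j(c_k+A_kp_k)_j=0$ for all $j$ and $k$.

**MC($\omega$).** For large $k$, $\mu_k\ge0$ and $\|\mu_k-\lambda^*\|\le\omega(t_k)$.

### Assumptions

Each result states which of the following it uses.

**B1.** $x_k\to x^*$ and $x_k\ne x^*$. The functions are twice continuously differentiable. The limit is a KKT point with independent active constraint gradients and strict complementarity.

**B2.** The eigenvalues of the $H_k$ lie in a compact subset of $(0,\infty)$. For large $k$, $p_k$ minimizes QP, and $\|x_k+p_k-x^*\|=o(t_k)$.

**B3.** $\rho_{-1}>0$, and **MC1** and **MC2** hold.

**B4.** For some $\bar\alpha<1$, every steplength is either $1$ or at most $\bar\alpha$.

**B5.** $\|x_k+p_k-x^*\|=O(t_k^\nu)$ for some $\nu>1$.

The value $\rho_{-1}=0$ is allowed in [MP93], but the global convergence theorem stated there can then fail. Take $F=2x^2$, $c=x^2+3$, $H_k=1$ and $x_0=\lambda_0=\mu_k=1$. Then $p=-2x$, $\pi=1$, $r=0$, $G=8$ and $\phi(1)-\phi(0)=-4$. The penalty parameter stays at zero, and the iterates alternate between $1$ and $-1$.

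## 3. Lower bounds

The steps in this section are the following.

- Lemma 3.1 describes one iteration on a problem in one variable.
- Theorem 3.1 combines such iterations to attain $S_\omega$.
- Theorem 3.2 treats least-squares estimates.
- Theorem 3.3 treats estimates of the wrong sign.

Each theorem holds whichever admissible steplengths the linesearch returns.

### A problem in one variable

Consider

$$\text{minimize}\ \ x\qquad\text{s.t.}\quad\tfrac12(1-x^2)\ge0, \tag{3.1}$$

for which $x^*=-1$ and $\lambda^*=1$. We use $H_k=1$, the Hessian of the Lagrangian at the solution. For $x=-1-t$ with $t>0$, put

$$y=-c(x)=t+\tfrac12t^2,\qquad u=(1-\lambda)/y,\qquad w=(1-\mu)/y.$$

Choosing $\mu$ is the same as choosing $w$. A superscript $+$ marks the next iterate.

The only stationary point of QP is its minimizer $p=y/(1+t)$, at which the linearized constraint is active. Since $t-p=t^2/(2+2t)$, we have $0<t^+<t$, and **B2**, **B5** and **MC2** hold for any run with $t_k\to0$. If $\lambda\ge0$ then $s=q=0$, and (2.2) gives

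$$G=y-p+(\rho-2u+w)y^2=\tfrac12p^2+(\rho-\hat\rho)y^2,\qquad\hat\rho=2u-w-d, \tag{3.2}$$

where $d=(y-p-\frac12p^2)/y^2=\frac12+O(y)$. Also,

$$y^+=(1-\alpha)y+\tfrac12\alpha^2p^2,\qquad1-\lambda^+=\big((1-\alpha)u+\alpha w\big)y. \tag{3.3}$$

Below, $\delta\le\frac18$ is a positive number, sufficiently small in terms of $\sigma$ and $\eta$. The constants in $O(\delta)$ are absolute.

**Lemma 3.1.** *Suppose $y$, $1-\lambda$ and $1-\mu$ lie in $[0,\delta]$, and $\rho_ky\le4\delta$.*

*(a) If $\rho_k=\hat\rho$ and $w\ge\frac34$, then*
$$\frac{1-\eta}{6w}\le\alpha\le\frac1{w+1/3}\le\frac{12}{13}.$$
*Moreover $u^+=u+\Delta+O(\delta)$, where $\Delta\equiv w\alpha/(1-\alpha)\in[(1-\eta)/6,\,9]$.*

*(b) If $(1-2\sigma)(\rho_k-\hat\rho)\ge w$, then $\alpha=1$ and $u^+\ge2w/y$.*

*(c) If $w\ge1$ and $\frac12wy^2\le G\le wy^2$, then $(1-\eta)/4\le\alpha\le1-\sigma/2$.*

**Proof.** Along the step the constraint value is $c(\alpha)=-(1-\alpha)y-\frac12\alpha^2p^2$. Hence

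$$\phi''(\alpha)=(\lambda+\alpha\xi-\rho c(\alpha))p^2+\rho c'(\alpha)^2-2\xi c'(\alpha).$$

Since $\xi=(u-w)y$, this equals $(1+\rho-2u+2w+O(\delta))y^2$. Using (3.2) and $y-p=(1+O(\delta))y^2$, we obtain

$$\phi''(\alpha)=G+(w+O(\delta))y^2\qquad(0\le\alpha\le1).$$

In case (a), $G=\frac12p^2\in[\frac13y^2,\frac12y^2]$ and $\phi''/y^2\in[w+\frac13,w+\frac34]$. The bounds on $\alpha$ follow from (2.5b) and (2.5c), and they imply those on $\Delta$. By (3.3), $1/y^+=1/((1-\alpha)y)+O(1)$. Multiplying by $1-\lambda^+\le\delta$ gives the formula for $u^+$.

In case (b), (3.2) gives $(1-2\sigma)G\ge wy^2+\frac12(1-2\sigma)p^2$, so (2.5a) applies. Then $u^+=2wy/p^2\ge2w/y$.

In case (c), $(2-O(\delta))G\le\phi''\le4G$, and we again use (2.5b) and (2.5c). ∎

The bounds on $y$ and $1-\lambda$ in the lemma pass automatically to the next iterate. Fix

$$B\ge\max\Big(\beta_\rho,\ \frac4{1-\eta},\ 20+\frac1{1-2\sigma}\Big),$$

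and call iterate $k$ *ready* if

$$1-\lambda\le\delta\qquad\text{and}\qquad u\ge\max(B,2\rho_{k-1}).$$

A ready iterate has $y\le\delta/B$. For any $\rho_{-1}$, every sufficiently small $t_0$ admits an interval of values $\lambda_0$ that make the starting point ready.

### Estimates of prescribed accuracy

**Theorem 3.1.** *Let $\omega$ be a modulus and $\rho_{-1}>0$. For problem (3.1) there are a starting point and a rule for choosing $\mu_k$ such that **B1–B5** and **MC($\omega$)** hold, and*

$$N(\epsilon_i)\ge\gamma S_\omega(\epsilon_i)$$

*along a sequence $\epsilon_i\to0$ with $\epsilon_i^3\le\epsilon_{i+1}\le\epsilon_i^2$.*

**Proof.** It suffices to find such a sequence with

$$N(\epsilon_i)\ge\gamma\sum_{l=1}^i\Omega(\epsilon_l). \tag{3.4}$$

Indeed, each interval $[\epsilon_{l+1},\epsilon_l)$ contains at most two of the points $\epsilon_i^{2^{-j}}$, and each of them contributes at most $\Omega(\epsilon_{l+1})$ to $S_\omega(\epsilon_i)$. The points in $[\epsilon_1,\frac12]$ contribute a bounded amount.

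If $\Omega$ is bounded, take $\lambda_0=\mu_k=1$ and $t_0$ small. Then $\hat\rho<0$, so Lemma 3.1(b) gives unit steps, and (3.4) holds with $\epsilon_i=t_i$.

Suppose $\Omega$ is unbounded, and let $\bar w(t)=\min(\delta,\omega(t))/y$. This function is nonincreasing and is within constant factors of $\Omega$. Any choice $0\le w\le\bar w$ satisfies **MC($\omega$)**. Start from a ready point with $t_0$ so small that $\bar w(t_0)\ge B$. We repeat a cycle of three stages, leading from one ready iterate to another.

*Stage 1: making $u$ at least $\bar w/B$.* Skip this stage if $\bar w\le Bu$. Otherwise perform one iteration with $w=\bar w$. Since $\rho_{k-1}\le u/2$ and $0<y-p\le y^2$, formula (3.2) with the old penalty parameter gives

$$\tfrac12w\le w-2u\le G/y^2\le w.$$

The penalty parameter is therefore unchanged, and Lemma 3.1(c) applies. By (3.3),

$$1-\lambda^+\ge\tfrac14(1-\eta)\min(\delta,\omega(t)).$$

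Hence $u^+\ge\bar w(t^+)/B\ge u$. The new iterate is ready and satisfies $\bar w\le Bu$. Also $y^+\ge\sigma y/2$.

*Stage 2: short steps.* Using the values at the start of this stage, set

$$M=\lfloor\min(u,\bar w)/B\rfloor,\qquad R=2u-M-d.$$

Then $M\ge\max(1,\bar w/(2B^2))$ and $BM\le u\le R\le2u$. In particular, $2Ry\le4\delta$ for the rest of the cycle.

Perform $M$ iterations, each with $w=w^\circ\equiv2u-d-R$ evaluated at the current iterate. This choice makes $\hat\rho=R$. By readiness, (2.4) sets the penalty parameter to $R$ in the first iteration. In the others (2.3) holds, so it stays at $R$.

Initially $w^\circ=M$. By Lemma 3.1(a), each iteration raises $w^\circ$ by $2\Delta+O(\delta)\in(0,19]$. By induction $M\le w\le20M\le\bar w$ throughout, so the choices are admissible. During the stage $y$ is multiplied by at least

$$\Big(1-\frac1{M+1/3}\Big)^M\ge e^{-3}.$$

*Stage 3: a unit step.* Now $w^\circ\in(M,20M]$. Choose $w=1$. Then

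$$\hat\rho=R+w^\circ-1\in(R,R+20M],$$

so (2.4) gives $\rho_k=2R$. Since $2R-\hat\rho\ge B-20$, Lemma 3.1(b) gives a unit step with $u^+\ge2/y$. We have $\rho_k\le4\delta/y$ and $y\le\delta/B$, so the new iterate is ready.

Let $\epsilon_i$ be the value of $t$ at the start of Stage 3 in cycle $i$. Stages 1 and 2 reduce $t$ by a bounded factor, so $\gamma\epsilon_i^2\le\epsilon_{i+1}\le\epsilon_i^2$ with $\gamma$ depending only on $\sigma$. For small $t_0$ this gives $\epsilon_{i+1}\ge\epsilon_i^3$.

Stage 2 of cycle $i$ starts at some $t\in[\epsilon_i,C\epsilon_i]$. Its length is therefore at least $\gamma\Omega(t)\ge\gamma\Omega(\epsilon_i)/C$, which proves (3.4). Finally, **B4** holds with $\bar\alpha=\max(\frac{12}{13},1-\frac\sigma2)$. ∎

### Least-squares estimates

For (3.1), the least-squares estimate at $x_k$ is $\mu_k=1/(1+t_k)$. Its error is less than $t_k$.

**Theorem 3.2.** *Apply ETSQP to (3.1) with least-squares estimates from any ready starting point. The unit step is rejected at every even iteration and accepted at every odd one. Moreover $t_{2k+1}\ge t_{2k}/13$ and $\rho_k\to\infty$.*

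**Proof.** Here $w=1-O(\delta)\in[\frac34,1]$. At a ready iterate, (2.4) gives $\rho_k=\hat\rho\equiv R\in[u,2u]$, and Lemma 3.1(a) applies. Since $p\le t$, we have $t^+\ge t/13$.

At the next iterate $\hat\rho=R+2\Delta+O(\delta)\in(R,R+19]$, so the penalty parameter doubles. As in Stage 3, the unit step is accepted. It gives $u^+\ge3/(2y)$, so the new iterate is ready. ∎

Before their Theorem 4.1, Murray and Prieto remark, citing [Pr89], that an error of $O(t_k)$ suffices once the penalty parameter exceeds some constant. Theorem 3.2 shows that, for unit steps and Q-superlinear convergence, this remark does not hold with rule (2.4). We make no claim about the algorithm of [Pr89] itself.

### Estimates of the wrong sign

**Theorem 3.3.** *Consider minimizing $x_1+\frac12\|x\|^2$ over $x\in\Re^2$ subject to $x_1\ge0$. Take $H_k=I$, $\rho_{-1}=\rho>0$ and $\lambda_0=\mu_k=-1$. Start at $(0,t_0)$, where $t_0>0$ and $\rho t_0^2\le\frac14$. Then **B1–B5** hold and every full step leads exactly to the solution, but $t_k=\Theta(k^{-1/2})$.*

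**Proof.** At $(0,t)$ we have $p=(0,-t)$, $s=1/\rho$ and $q=-1/\rho$. Thus

$$\phi(\alpha)=\tfrac12(1-\alpha)^2t^2+(\alpha^2-1)/(2\rho).$$

Since $G=t^2$, the penalty parameter never changes. Since $\phi''=t^2+1/\rho$, (2.5) gives

$$\tfrac45(1-\eta)\rho t^2\le\alpha\le2\rho t^2\le\tfrac12.$$

As $t^+=(1-\alpha)t$, the increments of $t_k^{-2}$ lie between two positive constants. ∎

## 4. Upper bounds

We return to the general problem and assume **B1–B3** throughout this section.

- Lemma 4.1 bounds the penalty parameter, and Lemma 4.2 computes $\phi''$.
- Theorem 4.1 deduces the polynomial rates.
- Lemmas 4.3 and 4.4 bound the number of consecutive rejections.
- Theorem 4.2 gives the bound for an arbitrary modulus.

The first two lemmas adapt Lemmas 3.9–3.12 and 4.1–4.6 of [MP93], which build on [GMSW86]. We give proofs because we need them without any rate for $\mu_k$.

For $v\in\Re^m$, let $\hat v$ and $\check v$ collect the components that are active and inactive at $x^*$. All estimates are for large $k$. By **B2**, $\|p_k\|/t_k\to1$, so $G\ge\gamma t^2$. Also

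$$|t_{k+1}-(1-\alpha_k)t_k|\le\alpha_k\|x_k+p_k-x^*\|=o(\alpha_kt_k). \tag{4.1}$$

In particular $t_{k+1}\le(1-\alpha_k/2)t_k$. Telescoping gives

$$\sum_{l\ge k}\alpha_lt_l^e=O(t_k^e)\qquad\text{for each }e>0. \tag{4.2}$$

Since $p_k\to0$, constraints inactive at $x^*$ are inactive in QP, so $\check\pi_k=\check\mu_k=0$. The equation $g+Hp=A^T\pi$ and **B1** give $\pi_k=\lambda^*+O(t_k)$. By strict complementarity, all the other constraints are active in QP. Hence

$$\hat c_{k+1}=(1-\alpha_k)\hat c_k+O(\alpha_k^2t_k^2). \tag{4.3}$$

### The merit function near the solution

**Lemma 4.1.** *The sequences $\rho_kt_k^2$ and $\rho_k\|r_k\|$ are bounded. If $\mu_k\to\lambda^*$, both tend to zero, $\lambda_k\to\lambda^*$, and eventually*

$$\hat r_k=\hat c_k,\qquad\check r_k=\check\lambda_k/\rho_{k-1}. \tag{4.4}$$

**Proof.** By (4.1), $t_{k+1}\ge(1-2\alpha_k)t_k$, so $t_k\to0$ forces $\sum\alpha_k=\infty$. Since $\lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k\mu_k$, it follows that $\mu_k\to\lambda^*$ implies $\lambda_k\to\lambda^*$. If $\rho_k$ is bounded, the remaining claims follow from (2.1).

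Let $\rho_k\to\infty$, and put $z_k=\|2\lambda_k-\mu_k-\pi_k\|$. This is bounded, and it tends to zero if $\mu_k\to\lambda^*$. Optimality in QP gives

$$g^Tp=-p^THp-\pi^Tc\le-p^THp-\pi^Tr.$$

At a late iteration $I$ where the penalty parameter increases, $\rho_I\le2\hat\rho_I$. The definition of $\hat\rho_I$ then yields

$$\rho_I\|r_I\|^2+p_I^TH_Ip_I\le2z_I\|r_I\|. \tag{4.5}$$

Consequently $\rho_I\|r_I\|\le2z_I$ and $\rho_It_I^2\le Cz_I^2$.

For any other $k$, let $I<k$ be the latest increase, and write $c_j^-=\max(0,-c_j)$. By (2.1), $\rho_k|(r_k)_j|\le\rho_I(c_k)_j^-+|(\lambda_k)_j|$. The first term vanishes for inactive $j$. For active $j$, (4.2), (4.3) and $r_I\le c_I$ give

$$(c_k)_j^-\le|(r_I)_j|+Ct_I^2.$$

Together with $t_k\le t_I$, this proves boundedness.

Now let $\mu_k\to\lambda^*$. The same bounds give $\rho_kt_k^2\to0$ and $\rho_k\check r_k\to0$. Since $\rho_Ir_I\to0$ and $\hat\lambda^*>0$, (2.1) gives $\hat r_I=\hat c_I$. Therefore

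$$\rho_k\|\hat c_k\|\le\rho_I(\|\hat c_I\|+Ct_I^2)\to0.$$

A final use of (2.1) gives (4.4) and $\rho_k\hat r_k\to0$. ∎

**Lemma 4.2.** *Let $T=(\hat\mu-\hat\lambda^*)^T\hat c$. Uniformly on $[0,1]$,*

$$\phi''(\alpha)=G+T-\mu^Ts+O(t^2).$$

*If $\mu_k\to\lambda^*$, then $\phi''(\alpha)=G+T+o(t^2)$.*

**Proof.** Put $r(\alpha)=c(x+\alpha p)-s-\alpha q$. Then $r(\alpha)=(1-\alpha)r+O(t^2)$ and $r'(\alpha)=-r+O(t^2)$. Differentiating twice,

$$\phi''(\alpha)=p^T\nabla^2_{xx}L\big(x+\alpha p,\lambda+\alpha\xi-\rho r(\alpha)\big)p+\rho\|r'(\alpha)\|^2-2\xi^Tr'(\alpha).$$

Let $W=\nabla^2_{xx}L(x^*,\lambda^*)$. By Lemma 4.1, $\phi''(\alpha)$ differs from $p^TWp+\rho\|r\|^2+2\xi^Tr$ by $O(t^2)$, and by $o(t^2)$ if $\mu_k\to\lambda^*$. By (2.2),

$$\rho\|r\|^2+2\xi^Tr=G+g^Tp+\mu^Tc-\mu^Ts.$$

We also have $g-A^T\lambda^*=-Wp+o(t)$ and $\lambda^{*T}Ap=-\lambda^{*T}c$, so

$$g^Tp=-p^TWp-\lambda^{*T}c+o(t^2). \tag{4.6}$$

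Substitution proves the first claim. For the second, (4.4) and $\check\mu=0$ give $\mu^Ts=0$. ∎

**Theorem 4.1.** *Under **B1–B3**, $t_k=O(k^{-1/2})$. If in addition $\mu_k\ge0$ for large $k$ and $\|\mu_k-\lambda^*\|=O(t_k^\theta)$ with $0\le\theta<1$, then $t_k=O(k^{-1/(1-\theta)})$.*

**Proof.** The slacks are bounded because $\rho_k\ge\rho_{-1}>0$. Lemma 4.2 gives $\phi''\le G+C$ in the first case and $\phi''\le G+Ct^{1+\theta}$ in the second. By (2.5c) and $G\ge\gamma t^2$, we have $\alpha_k\ge\gamma t_k^e$, with $e=2$ and $e=1-\theta$ respectively. Hence

$$t_{k+1}^{-e}\ge t_k^{-e}(1+e\alpha_k/2)\ge t_k^{-e}+e\gamma/2,$$

and summing gives the result. ∎

The bound $\alpha_k\ge\gamma t_k^2$ is essentially that in Lemma 3.13 of [MP93]. Theorem 3.3 shows that it is attained.

### Consecutive rejections

A bound on single steplengths can give no better than linear convergence. To go further, we show that each rejection raises a scaled error in $\lambda_k$ by a fixed amount. The estimate $\mu_k$ can compensate for only $O(\Omega)$ such increases.

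In the next two lemmas we assume **B1–B5** and **MC($\omega$)**, with $\omega(t)\to0$ as $t\to0$. By Lemma 4.2,

$$\phi(1)-\phi(0)=-\tfrac12(G-T)+o(t^2).$$

A rejection therefore implies $T\ge(1-2\sigma)G-o(t^2)$. We also have $G\ge\gamma t^2$ and $T\le\omega(t)\|\hat c\|$. Combining these with (2.5c), every late rejection satisfies

$$\gamma t^2\le G\le CT,\qquad T\le C\Omega(t)t^2,\qquad\alpha T\ge\gamma t^2,\qquad t^2=o(\|\hat c\|). \tag{4.7}$$

A *block* is a set of consecutive iterations $a,\ldots,b$, not necessarily maximal, that all reject the unit step. Within a block put

$$\tau_k=t_a\prod_{l=a}^{k-1}(1-\alpha_l).$$

The symbol $o(1)$ now refers to $a\to\infty$, uniformly over the block.

**Lemma 4.3.** *Within a block,*

$$t_k/\tau_k=1+o(1),\qquad\|\hat c_k\|/\tau_k=(1+o(1))\|\hat c_a\|/t_a.$$

*Moreover, $\check\lambda_k=O(\|\hat c_k\|)$ as $k\to\infty$.*

**Proof.** By (4.1), **B4** and **B5**, one iteration multiplies $t_k/\tau_k$ by $1+O(\alpha_kt_k^{\nu-1})$. The first claim follows from (4.2).

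By (4.3), one iteration changes $\hat c_k/\tau_k$ by $O(\alpha_kt_k)$. The total change is $O(t_a)$, which is $o(\|\hat c_a\|/t_a)$ by (4.7). This proves the second claim.

For large $k$ we have $\check\lambda_{k+1}=(1-\alpha_k)\check\lambda_k$. If there are infinitely many unit steps, $\check\lambda_k$ is eventually zero. Otherwise fix a large $a$ beyond the last unit step. For $k\ge a$ the vector $\check\lambda_k/\tau_k$ is constant, while $\|\hat c_k\|/\tau_k$ is bounded away from zero. ∎

**Lemma 4.4.** *Every block with $a$ sufficiently large has at most $C\Omega(t_b)$ iterations.*

**Proof.** Write $\Omega=\Omega(t_b)$. Then $\Omega\ge\Omega(t_k)\ge\Omega(1)>0$ within the block. Define

$$U_k=(\hat\lambda_k-\hat\lambda^*)^T\hat c_k,\qquad u_k=U_k/\tau_k^2,\qquad v_k=\rho_k\|r_k\|^2/\tau_k^2.$$

By (2.2), (4.4), (4.6) and $\check\lambda=O(t)$,

$$G=T-2U+\rho\|r\|^2+O(t^2).$$

It follows from (4.7) that

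$$|2u_k-v_k|\le C\Omega\qquad(a\le k\le b). \tag{4.8}$$

By (4.3) and the update of $\lambda_k$,

$$U_{k+1}=(1-\alpha_k)^2U_k+\alpha_k(1-\alpha_k)T_k+o(t_k^2).$$

Dividing by $\tau_{k+1}^2$ and using (4.7) and **B4**, we get

$$\gamma\le u_{k+1}-u_k\le C\Omega\qquad(a\le k<b). \tag{4.9}$$

Let $i$ be the last iteration in $(a,b]$ at which the penalty parameter increases, or $i=a$ if there is none. We bound the two parts of the block separately.

- Suppose $i>a$. For large $a$ this can occur only if $\rho_k\to\infty$. Then $\check r_k=o(\|\hat c_k\|)$ by (4.4) and Lemma 4.3, so
$$v_k=(1+o(1))\rho_k\|\hat c_a\|^2/t_a^2.$$
Since $\rho_i\ge2\rho_{i-1}$, we have $v_i\ge\frac32v_{i-1}$. By (4.8) and (4.9), $v_i\le3(v_i-v_{i-1})\le C\Omega$. Now (4.8) gives $u_i\le C\Omega$. It also gives $u_a\ge-C\Omega$, because $v_a\ge0$. Hence $i-a\le C\Omega$ by (4.9).

- For $i<k\le b$ we have $\rho_k=\rho_{k-1}$. Put $\tilde v_k=\rho_k\|\hat c_k\|^2/\tau_k^2$. Then
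$$v_k-\tilde v_k=\|\check\lambda_k\|^2/(\rho_k\tau_k^2)=O(1),$$
so $|2u_k-\tilde v_k|\le C\Omega$. For $i<k<b$, (4.3) and Lemma 4.1 give
$$\tilde v_{k+1}-\tilde v_k=O(\rho_k\|\hat c_k\|+\rho_kt_k^2)=o(1).$$
By (4.9), $2u_k-\tilde v_k$ rises by at least $\gamma$ per iteration. Hence $b-i\le C\Omega$. ∎

### The rate of convergence

**Theorem 4.2.** *Let $\omega$ be a modulus. Under **B1–B5** and **MC($\omega$)**, $N(\epsilon)=O(S_\omega(\epsilon))$ as $\epsilon\to0$.*

**Proof.** If $\omega$ is bounded away from zero, Theorem 4.1 with $\theta=0$ gives $N(\epsilon)=O(1/\epsilon)=O(\Omega(\epsilon))$.

Otherwise fix $\nu'\in(1,\nu)$ and an integer $J$ with $(\nu')^J\ge2$. Discard finitely many iterations, so that $t_k$ is decreasing and below $\frac12$, Lemma 4.4 applies, and unit steps give $t_{k+1}\le t_k^{\nu'}$.

For $0<h\le\frac12$, the iterations with $h\le t_k<\sqrt h$ are consecutive and include at most $J$ unit steps. The others form at most $J+1$ blocks, each of length at most $C\Omega(h)$. Summing over $h=\epsilon^{2^{-j}}\le\frac12$ completes the proof. ∎

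**Corollary 4.1.** *Let $\omega$ be a modulus. All runs satisfying **B1–B5** and **MC($\omega$)** converge R-superlinearly if and only if $\omega(t)=o(t\log(1/t))$. They all converge at least R-linearly if and only if $\omega(t)=O(t\log(1/t))$.*

**Proof.** Since $t_k$ is eventually decreasing, the two properties are equivalent to $N(\epsilon)=o(\log(1/\epsilon))$ and $N(\epsilon)=O(\log(1/\epsilon))$ respectively.

If $\Omega(t)\le\beta\log(1/t)+C$, then $S_\omega(\epsilon)\le2\beta\log(1/\epsilon)+O(\log\log(1/\epsilon))$. Theorem 4.2 therefore gives sufficiency in both cases.

For necessity, take the run of Theorem 3.1. Given a small $t$, choose $i$ with $\epsilon_i\le t<\epsilon_{i-1}$. Then $\epsilon_i\ge t^3$, and so

$$\frac{N(\epsilon_i)}{\log(1/\epsilon_i)}\ge\frac{\gamma\,\Omega(t)}{3\log(1/t)}.$$

If the left side tends to zero, or is bounded, the same is true of the right side. ∎

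## 5. Other penalty rules

The bound $S_\omega$ depends on two features of the algorithm. The doubling in (2.4) limits the length of a block, while the weakness of test (2.3) allows blocks to form. We change each in turn.

### The smallest sufficient increase

Suppose (2.4) is replaced by $\rho_k=\hat\rho_k$, in the spirit of the minimum-norm increase in SNOPT [GMS05]. Slow convergence then needs no adaptive choice of the estimates.

**Theorem 5.1.** *Let $\delta$ be as in Section 3, and let $\omega$ be a modulus with $\frac45t\le\omega(t)\le\delta$ for small $t$. Apply this variant to (3.1) with $H_k=1$, $\mu_k=1-\omega(t_k)$, $\lambda_0=1-\delta$ and $x_0=-1-t_0$. If $t_0>0$ is small enough, every unit step is rejected, $t_{k+1}\ge t_k/13$, and $\alpha_k=\Theta(t_k/\omega(t_k))$.*

**Proof.** For small $t_0$ we always have $w\ge\frac34$, and initially $\hat\rho\ge u-d>\rho_{-1}$. Suppose $\rho_k=\hat\rho_k$. Then $\rho_ky\le2\delta$, and Lemma 3.1(a) applies. Since $\omega(t^+)\le\omega(t)$ and $y^+\ge(1-\alpha)y$, we have $w^+\le w+\Delta$. By (3.2),

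$$\hat\rho_{k+1}-\rho_k\ge\Delta-O(\delta)>0.$$

Hence $\rho_{k+1}=\hat\rho_{k+1}$, and Lemma 3.1(a) applies at every iteration. ∎

Here $t_k-t_{k+1}=\alpha_kp_k=\Theta(t_k^2/\omega(t_k))$. Least-squares estimates therefore give only linear convergence, and $\omega(t)=\delta t^\theta$ with $0\le\theta<1$ gives $t_k=\Theta(k^{-1/(1-\theta)})$.

### A margin in the descent test

Now keep (2.4), but replace (2.3) by

$$G\ge\tfrac12p_k^TH_kp_k+\kappa_k\|r_k\|, \tag{5.1}$$

where $\kappa_k>0$, and let $\hat\rho_k$ give equality in (5.1).

**Theorem 5.2.** *Suppose a run of this variant satisfies **B1–B3**, with $\kappa_k\to0$ and $\|\mu_k-\lambda^*\|=o(\kappa_k)$. Then $\alpha_k=1$ for all large $k$, and the convergence is Q-superlinear.*

**Proof.** Inequality (4.5) holds with $z_I+\kappa_I$ in place of $z_I$, and this quantity also tends to zero. The proofs of Lemmas 4.1 and 4.2 are otherwise unchanged. By (4.4) and (5.1),

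$$|T|\le\|\mu_k-\lambda^*\|\,\|r_k\|=o(G).$$

Thus $\phi''=(1+o(1))G$ on $[0,1]$, and (2.5a) gives $\alpha_k=1$. The rate follows from **B2**. ∎

Since $\pi_k=\lambda^*+O(\|p_k\|)$, the computable choice $\kappa_k=(\|\mu_k-\pi_k\|+\|p_k\|)^{1/2}$ meets the conditions on $\kappa_k$ whenever $\mu_k\to\lambda^*$, however slowly. Theorem 5.2 is local: convergence of the iterates is assumed, and we have not developed a global theory for this variant.
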